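# A Negative Dependence Theorem for Randomized Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Gaussian test matrix, the expected projector of the randomized SVD is diagonal in the left singular vectors of the input. Its diagonal entries lie in $(0,1)$ and add up to the sketch size $\ell$, like the inclusion probabilities of a sample of $\ell$ singular vectors. We ask which sampling design draws that sample. Exactly one design reproduces the expectations of all minors of the projector. We compute it and prove that it is strongly Rayleigh for every input. Hence the expected characteristic polynomial of the computed squared singular values has only real roots. The sample can also be nested between conditional Poisson samples of sizes $\ell-2$ and $\ell+2$, and the number 2 is optimal. This gives sharp bounds on all elementary symmetric functions of the squared singular values of the residual. With a test matrix of random signs, both negative dependence and real-rootedness can fail.

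## 1. Introduction

Low-rank approximation by the singular value decomposition (SVD) is a basic step in data analysis, and for large matrices it is often carried out by random sketching. Let $A=U\Sigma V^\top$ be a real $m\times n$ matrix with $m\le n$ and singular values $\sigma_1\ge\dots\ge\sigma_m>0$. (For a rank-deficient matrix, let $m$ be the rank and work in the column space.) The randomized SVD (rSVD) of Rokhlin et al. (2009) and Halko et al. (2011) proceeds as follows.

> **Algorithm 1 (rSVD).** The inputs are $A$, a target rank $k$, a sketch size $\ell=k+p<m$, and an exponent $q\ge0$.
>
> 1. Draw an $n\times\ell$ random matrix $\Omega$ and form $Y=(AA^\top)^qA\Omega$.
> 2. Find an orthonormal basis $Q$ of the range of $Y$.
> 3. From the SVD of $Q^\top A$, obtain that of $QQ^\top A$, with singular values $\hat\sigma_1\ge\dots\ge\hat\sigma_\ell$.
> 4. Return the $k$ leading singular triplets.

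For $\Omega$ with i.i.d. standard Gaussian entries, Chen et al. (2020) proved that
$$E(QQ^\top)=U\Lambda U^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m),$$
where the $\lambda_i$ lie in $(0,1)$ and are ordered like the singular values. Their sum is $\ell$. On average, then, Steps 1–3 act as if they drew a sample of $\ell$ exact singular triplets, including the $i$th with probability $\lambda_i$. *Which sampling design is this, and does capturing some singular vectors make the others less likely to be captured?*

The closest earlier results concern $\Lambda$ and the approximation error. Marzetta et al. (2011) found exact formulas that determine $\Lambda$ for complex Gaussian sketches. Under stable rank conditions, Dereziński et al. (2020) and Dereziński and Rebrova (2024) approximated $\Lambda$ by expressions that are exact for determinantal sampling. Epperly and Webber (2026) determined the worst-case mean squared error, and Wang and Townsend (2026) derived the law of the largest principal angle. On the sampling side, Brändén and Jonasson (2012) showed that several classical designs have the strong Rayleigh property of Borcea et al. (2009), which implies the usual forms of negative dependence.

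In this article, we identify the design and show that it too is strongly Rayleigh, with no condition on the spectrum. For a fixed $Q$ this is a known property of determinantal measures, but averaging over $Q$ can destroy it, as Section 3.2 shows. When all singular values are equal, the range of $Q$ is uniform and the expected characteristic polynomial of $Q^\top BQ$ is a multiple of a derivative of that of $B$. Its real-rootedness is a basic fact of finite free probability (see Marcus et al., 2022). Our theorem extends this fact to the span of Gaussian vectors with any covariance.

## 2. Main theorem

Throughout this section, $\Omega$ has i.i.d. standard Gaussian entries and $2\le\ell<m$. Put $s_i=\sigma_i^{4q+2}$ and $S=\operatorname{diag}(s_1,\dots,s_m)$. Then $Y=US^{1/2}Z$, where $Z$ is an $m\times\ell$ standard Gaussian matrix with rows $z_1^\top,\dots,z_m^\top$, and
$$P:=U^\top QQ^\top U=S^{1/2}Z(Z^\top SZ)^{-1}Z^\top S^{1/2}. \tag{1}$$
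For $J,K\subset[m]=\{1,\dots,m\}$, let $P_{J,K}$ be the submatrix with rows $J$ and columns $K$. Let $U_J$ consist of the columns $J$ of $U$, and $Z_J$ of the rows $J$ of $Z$. We write $x^J=\prod_{i\in J}x_i$, and $e_d$ for the elementary symmetric polynomial of degree $d$.

Many designs have the inclusion probabilities $\lambda_i$. One is singled out by matching all minors of $QQ^\top$ in addition to its entries.

**Lemma 2.1.** *There is a unique law of a random set $T\subset[m]$ such that*
$$E\,\varphi(QQ^\top)=E\,\varphi(U_TU_T^\top) \tag{2}$$
*whenever $\varphi$ is a linear combination of minors, constants included. It is given by*
$$\Pr(T=J)=E\det(U_J^\top Q)^2,\qquad |J|=\ell .$$
*In particular, $\Pr(i\in T)=\lambda_i$.*

*Proof.* For fixed matrices $B_0,B_1,B_2$, the minors of $B_0+B_1MB_2$ are linear combinations of the minors of $M$. So it is enough to treat the minors of $P$.

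Let $K\ne K'$ have the same size, and choose $i\in K\setminus K'$. As in Chen et al. (2020), replace $z_i$ by $-z_i$. This preserves the law of $Z$ and changes the sign of $\det P_{K,K'}$. That minor therefore has mean zero, as (2) requires.

For principal minors, the Cauchy–Binet formula gives
$$\sum_Kx^K\det P_{K,K}=\det\big(I+\operatorname{diag}(x)P\big)=\sum_{|J|=\ell}\det(U_J^\top Q)^2\prod_{i\in J}(1+x_i).$$
Setting $x=0$ shows that the stated probabilities sum to one. Taking expectations and comparing coefficients gives $E\det P_{K,K}=\Pr(K\subset T)$. These numbers determine the law of $T$ by inclusion–exclusion. ∎

A complex polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. A random set $T$ is *strongly Rayleigh* if its generating polynomial $E\,x^T$ is stable. We use three known facts.

- **(F1)** Each of the following operations takes a stable polynomial to a stable polynomial or to zero: differentiating, giving a variable a real value, and taking the *multi-affine part*, that is, deleting all monomials divisible by the square of a variable (Choe et al., 2004, Sections 3 and 4; Wagner, 2011).
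- **(F2)** A strongly Rayleigh set is negatively associated: two increasing functions of it that depend on disjoint sets of indices have nonpositive covariance (Borcea et al., 2009, Theorem 4.9).
- **(F3)** If random subsets $T',T$ of $[m]$ satisfy $E\phi(T')\le E\phi(T)$ for every increasing $\phi$, they can be coupled so that $T'\subset T$ (Strassen, 1965).

We shall compare $T$ with the *conditional Poisson sample* $C_d$ of size $d$ (Hájek, 1964), defined by
$$\Pr(C_d=J)=s^J/e_d(s),\qquad |J|=d .$$
For $d>m$ we set $C_d=[m]$. Finally, define
$$f_i(a)=\frac{a^{(\ell-3)/2}}{1+s_ia}\prod_{j=1}^m(1+s_ja)^{-1/2},\qquad
c_{ij}=\frac14\int_0^\infty\!\!\int_0^\infty|a-b|\,f_i(a)f_j(b)\,da\,db .$$
Each $f_i$ is $O(a^{-1/2})$ at zero and $O(a^{-3})$ at infinity, so $0<c_{ij}<\infty$.

**Theorem 2.2.** *For every $A$ and $q$, the following hold.*

*(a) The law of $T$ is*
$$\Pr(T=J)=s^J\sum_{i,j\in J,\ i<j}c_{ij},\qquad |J|=\ell . \tag{3}$$

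*(b) The set $T$ is strongly Rayleigh. More generally, $E\det(Q^\top XQ)\neq0$ for every complex symmetric matrix $X$ with positive definite imaginary part.*

*(c) There is a coupling in which, with probability one,*
$$C_{\ell-2}\subset T\subset C_{\ell+2}.$$

*Proof.* Replacing $Q$ by $U^\top Q$ and $X$ by $U^\top XU$, we may take $U=I$. The argument applies to any positive weights $s_1,\dots,s_m$, in any order.

(a) *We begin with the law of $T$.* By (1),
$$\Pr(T=J)=s^J\,E\,\frac{\det(Z_J)^2}{\det(Z^\top SZ)} .$$
We write the reciprocal determinant as a Gaussian integral over two columns, a standard device for real Wishart matrices (see Recher et al., 2012):
$$\frac1{\det(Z^\top SZ)}=(2\pi)^{-\ell}\int_{\mathbb R^{\ell\times2}}\exp\Big(-\frac12\sum_{i=1}^m s_i\,z_i^\top GG^\top z_i\Big)\,dG .$$
Everything is nonnegative, so the expectation may be taken inside the integral.

Fix $G$, and let $a>b>0$ be the eigenvalues of $G^\top G$. This excludes only a null set of $G$. Multiplying $Z$ on the right by an orthogonal matrix changes neither its law nor $\det(Z_J)^2$. We may therefore assume that $GG^\top=\operatorname{diag}(a,b,0,\dots,0)$.

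The density of $Z$, multiplied by the exponential factor, equals
$$\prod_{i=1}^m\{(1+s_ia)(1+s_ib)\}^{-1/2}$$
times the density of another matrix with independent centered Gaussian entries. The variances in row $i$ of that matrix are
$$(1+s_ia)^{-1},\quad(1+s_ib)^{-1},\quad1,\ \dots,\ 1 .$$
For a square matrix with independent centered entries, the cross terms in the squared determinant have mean zero. The mean squared determinant is thus the permanent of the variances. For the rows $J$, this permanent is
$$(\ell-2)!\sum_{i,j\in J,\ i\ne j}\frac1{(1+s_ia)(1+s_jb)} .$$

The eigenvalue density of a $2\times2$ Wishart matrix with $\ell$ degrees of freedom (Muirhead, 1982, Corollary 3.2.19), with its exponential factor removed, shows that the image of $(2\pi)^{-\ell}dG$ under $G\mapsto(a,b)$ is
$$\frac{(a-b)(ab)^{(\ell-3)/2}}{4(\ell-2)!}\,da\,db,\qquad a>b>0 .$$
Combining these factors, we get
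$$\Pr(T=J)=\frac{s^J}4\sum_{i,j\in J,\ i\ne j}\ \iint_{a>b>0}(a-b)f_i(a)f_j(b)\,da\,db .$$
The terms $(i,j)$ and $(j,i)$ together contribute $s^Jc_{ij}$. This proves (3).

(b) *We next show that the quadratic form $h(y)=\frac12\sum_{i,j=1}^mc_{ij}y_iy_j$ is stable.* Consider the hyperplane
$$H=\Big\{y\in\mathbb R^m:\ \sum_iy_i\int_0^\infty f_i=0\Big\}.$$
For $y\in H$, put $f=\sum_iy_if_i$ and $F(t)=\int_0^tf$, so that $\int_t^\infty f=-F(t)$. We have
$$|a-b|=\int_0^\infty\big(1_{a\le t<b}+1_{b\le t<a}\big)\,dt .$$
Since $(1+a)f(a)$ is integrable, Fubini's theorem gives
$$h(y)=\frac18\iint|a-b|f(a)f(b)\,da\,db=-\frac14\int_0^\infty F(t)^2\,dt\le0,\qquad y\in H. \tag{4}$$

Stability now follows by the usual argument for quadratic forms (cf. Choe et al., 2004). Suppose that $h(y+\mathrm iw)=0$, where $y$ is real and $w$ has positive entries. Taking real and imaginary parts gives $h(y)=h(w)>0$ and $\sum_{i,j}c_{ij}y_iw_j=0$. Hence
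$$h(\alpha y+\beta w)=(\alpha^2+\beta^2)h(w)>0$$
for all real $(\alpha,\beta)\ne(0,0)$. Some such combination lies in $H$, which contradicts (4).

*We now pass from $h$ to $T$.* The polynomial $e_{\ell-2}(y)$ is stable by (F1), because it is a multiple of a derivative of $\prod_i(t+y_i)$ at $t=0$. Let $\mathbf 1=(1,\dots,1)$, and introduce two further variables $\xi,\eta$, which will be needed in (c). The product
$$h\big(y+(\xi+\eta)\mathbf 1\big)\,e_{\ell-2}(y)$$
is stable in $(y,\xi,\eta)$. Take its multi-affine part and substitute $y_i=s_ix_i$. By (F1), the result is a stable polynomial
$$g_0(x)+(\xi+\eta)\,g_1(x)+\xi\eta\,g_2(x), \tag{5}$$
where
$$\begin{aligned}
g_0(x)&=\sum_{|J|=\ell}s^Jx^J\sum_{i,j\in J,\ i<j}c_{ij},\\
g_1(x)&=\sum_{|J|=\ell-1}s^Jx^J\sum_{i\in J}\sum_{j=1}^mc_{ij},\\
g_2(x)&=2h(\mathbf 1)\sum_{|J|=\ell-2}s^Jx^J .
\end{aligned}$$
Setting $\xi=\eta=0$ shows that $g_0$ is stable. By (3), $g_0(x)=E\,x^T$, so $T$ is strongly Rayleigh.

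*We then treat a general matrix $X$.* By the Cauchy–Binet formula and Lemma 2.1,
$$E\det(Q^\top XQ)=\sum_{|J|=|K|=\ell}E(\det P_{J,K})\det X_{J,K}=\sum_{|J|=\ell}\Pr(T=J)\det X_{J,J}.$$
This is the coefficient of $x_1\cdots x_m$ in $g_0(x)\det(X+\operatorname{diag}(x))$.

Write $X=X_0+\mathrm iX_1$, with $X_0,X_1$ real symmetric and $X_1$ positive definite. A complex symmetric matrix with positive definite imaginary part is nonsingular. Therefore
$$g_0(x)\det\big(X_0+tX_1+\operatorname{diag}(x)\big)$$
is stable in $(t,x)$. Differentiating once in each $x_i$ and setting $x=0$ gives $E\det\{Q^\top(X_0+tX_1)Q\}$. This polynomial in $t$ has leading coefficient $E\det(Q^\top X_1Q)>0$, so it is stable by (F1). In particular, it does not vanish at $t=\mathrm i$.

(c) *It remains to construct the coupling.* We deduce stochastic domination from stability in an extra variable, an idea of Borcea et al. (2009). For $j=0,1,2$, let $T_j$ have generating polynomial $g_j/g_j(\mathbf 1)$. Then $T_0$ has the law of $T$, and $T_2$ has the law of $C_{\ell-2}$.

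Setting $\eta=0$ in (5) shows that $g_0+\xi g_1$ is stable. Differentiating (5) in $\eta$ shows that $g_1+\xi g_2$ is stable. Thus, for $j=0,1$, a multiple of $g_j+\xi g_{j+1}$ generates a strongly Rayleigh subset of $[m]\cup\{*\}$. Its part in $[m]$ has the law of $T_j$ given that $*$ is absent, and the law of $T_{j+1}$ given that $*$ is present. Apply (F2) to the indicator of $*$ and an increasing function $\phi$ of the part in $[m]$. This gives
$$E\phi(T_2)\le E\phi(T_1)\le E\phi(T_0).$$
By (F3), there is a coupling with $C_{\ell-2}\subset T$.

The other inclusion is trivial for $\ell=m-1$. For $\ell\le m-2$ we pass to complements, as Marzetta et al. (2011) did for the mean. We have
$$\operatorname{range}(S^{1/2}Z)^\perp=S^{-1/2}\big(\operatorname{range}(Z)^\perp\big),$$
and $\operatorname{range}(Z)^\perp$ is a uniform subspace of dimension $m-\ell$. Hence $I-P$ has the law of (1) with weights $1/s_i$ and sketch size $m-\ell\ge2$. By Lemma 2.1, its sample has the law of $[m]\setminus T$.

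By the inclusion already proved, $[m]\setminus T$ can be made to contain a conditional Poisson sample of size $m-\ell-2$ with weights $1/s_i$. The complement of that sample has the law of $C_{\ell+2}$ and contains $T$. To join the two couplings, draw $C_{\ell-2}$ and $C_{\ell+2}$ independently given $T$. ∎

Formula (3) describes a simple procedure. Draw a pair $\{i,j\}$ with probability proportional to $s_is_jc_{ij}$, and independently draw a conditional Poisson sample of size $\ell-2$. Repeat until the two are disjoint, and take their union. Summing (3) over the sets containing $i$ gives $\lambda_i$ exactly.

Part (b) has the following consequences for the computed subspace.

**Corollary 2.3.** *(a) For every real symmetric $B$, the polynomial $E\det(tI-Q^\top BQ)$ has only real roots. In particular, so does $E\prod_{j=1}^{\ell}(t-\hat\sigma_j^2)$.*

*(b) For every real $m\times r$ matrix $W$,*
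$$E\det(W^\top QQ^\top W)\le\det(W^\top U\Lambda U^\top W).$$
*The same holds with $QQ^\top$ and $\Lambda$ replaced by $I-QQ^\top$ and $I-\Lambda$.*

*(c) For every orthogonal matrix $O$, the law $J\mapsto E\det(O_J^\top Q)^2$ is strongly Rayleigh.*

*Proof.* For (a), take $X=tI-B$ with $\operatorname{Im}t>0$ in Theorem 2.2(b), and note that the polynomial has real coefficients. The second statement is the case $B=AA^\top$.

For (b), Lemma 2.1 and the Cauchy–Binet formula show that the left side equals
$$\sum_{|K|=r}\det(U_K^\top W)^2\,\Pr(K\subset T).$$
By (F2), $\Pr(K\subset T)\le\lambda^K$, and substituting this bound gives the right side. For $I-QQ^\top$, use $\Pr(K\cap T=\emptyset)\le\prod_{i\in K}(1-\lambda_i)$ in the same way.

For (c), take $X=O\operatorname{diag}(x)O^\top$. ∎

Part (c) of the theorem controls the residual $R=A-QQ^\top A$. Let $e_r(R^\top R)$ be the $r$th elementary symmetric function of its squared singular values. For $r=1$ this is $\|R\|_F^2$.

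**Corollary 2.4.** *For $r\ge1$, put $\beta_r(d)=E\,e_r(\sigma_i^2:i\notin C_d)$. Then*
$$\beta_r(\ell+2)\le E\,e_r(R^\top R)\le\beta_r(\ell-2). \tag{6}$$
*If $q=0$, then $\beta_r(d)=\binom{d+r}{r}e_{d+r}(s)/e_d(s)$ for $d\le m$. If also $p\ge2$, then*
$$E\,e_r(R^\top R)\le\frac{\tau^r}{r!}\prod_{j=1}^r\Big(1+\frac k{p+j-2}\Big),\qquad \tau=\sum_{i>k}\sigma_i^2 . \tag{7}$$

*Proof.* The quantity $e_r(R^\top R)$ is a sum of minors of $A^\top A-A^\top QQ^\top A$. By Lemma 2.1,
$$E\,e_r(R^\top R)=E\,e_r(\sigma_i^2:i\notin T). \tag{8}$$
The function inside the last expectation decreases as $T$ grows, so Theorem 2.2(c) gives (6).

If $q=0$, then $s_i=\sigma_i^2$. The formula for $\beta_r(d)$ follows because a set of size $d+r$ splits into sets of sizes $d$ and $r$ in $\binom{d+r}r$ ways. A set of size $d+1$ contains at least $d+1-k$ indices greater than $k$, so
$$(d+1-k)\,e_{d+1}(s)\le\tau\,e_d(s).$$
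Using this for $d=\ell-2,\dots,\ell+r-3$ yields (7). ∎

For $r=1$, the constant in (7) is the factor $1+k/(p-1)$ of Halko et al. (2011), which Epperly and Webber (2026) refined by a factor depending on the rank. When $q=0$, $\beta_1(d)$ is the mean squared error of volume sampling $d$ columns (Deshpande et al., 2006). Its worst case is $\tau(d+1)/(d+1-k)$ (Guruswami and Sinop, 2012). Thus (6) explains why these two classical constants agree at $d=\ell-2$.

For general $r$, (7) bounds the moment of order $2r$ of the $r$th singular value of $R$ by a multiple of $\tau^r$, even when $p=2$.

## 3. Two examples

The first example shows that the constants above are best possible. The second shows that independence and symmetry of the entries of $\Omega$ are not enough. Both are computed exactly.

### 3.1. Theorem 2.2(c) and the bound (7) are sharp

Let $\Omega$ be Gaussian, $q=0$, $p\ge1$ and $m=k+N$. Take $\sigma_i^2=\alpha\ge1$ for $i\le k$ and $\sigma_i^2=1/N$ for $i>k$, so that $\tau=1$. Below, "$\lim$" means that first $N\to\infty$ and then $\alpha\to\infty$.

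Put $M=Z_{[k]}Z_{[k]}^\top$. By (1) and the law of large numbers, the leading $k\times k$ block of $I-P$ tends to $(I+\alpha M)^{-1}$ as $N\to\infty$. For $K\subset[k]$ with $|K|=j$, bounded and then monotone convergence give
$$\lim\alpha^j\Pr(K\cap T=\emptyset)=E\det\big((M^{-1})_{K,K}\big)=\frac1{(p-1)_j}. \tag{9}$$
Here $(x)_j=x(x+1)\cdots(x+j-1)$ and $1/0=\infty$. The last equality holds because the inverse of $(M^{-1})_{K,K}$ is a Wishart matrix with $p+j$ degrees of freedom. Its determinant is a product of independent variables $\chi^2_{p+1},\dots,\chi^2_{p+j}$.

First let $k=1$. Then (9) reads $\lim\alpha\Pr(1\notin T)=1/(\ell-2)$. On the other hand,
$$\Pr(1\notin C_d)=\Big(1+\frac{\alpha dN}{N-d+1}\Big)^{-1},$$
so $\lim\alpha\Pr(1\notin C_{\ell-1})=1/(\ell-1)$. For every $\ell\ge2$ there is therefore a matrix for which no coupling has $C_{\ell-1}\subset T$. Taking complements shows that $T\subset C_{\ell+1}$ can fail as well.

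Now let $k$ be arbitrary and $p\ge2$. The number of indices $i>k$ outside $T$ is between $N-\ell$ and $N$. Hence the $d$th elementary symmetric function of their $\sigma_i^2$ tends to $1/d!$, uniformly in $T$. By (8), (9) and the Chu–Vandermonde identity,
$$\lim E\,e_r(R^\top R)=\sum_{j=0}^r\binom kj\frac1{(p-1)_j\,(r-j)!}=\frac{(k+p-1)_r}{r!\,(p-1)_r}.$$
This is the right side of (7). So for every $k$, $p\ge2$ and $r$, no smaller constant independent of $m$ is possible.

### 3.2. Theorem 2.2(b) fails for random signs

Let $\ell=2$, let $(\sigma_1^2,\dots,\sigma_4^2)=(13,12,11,1)$, and take
$$A=\operatorname{diag}\Big(\frac{\sigma_1}{\sqrt2},\frac{\sigma_2}{\sqrt2},\frac{\sigma_3}{\sqrt5},\frac{\sigma_4}{\sqrt5}\Big)
\begin{bmatrix}1&1&0&0&0&0\\0&0&1&1&0&0\\0&0&0&0&1&2\\0&0&0&0&2&-1\end{bmatrix}.$$
The rows are orthogonal, so $U=I$. Let $\Omega$ have independent uniform $\pm1$ entries, and redraw it if $Y$ has rank less than two.

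As before, write $Y=S^{1/2}Z$, where $Z$ has rows $z_i\in\mathbb R^2$. Before any redrawing, $z_1$, $z_2$ and the pair $(z_3,z_4)$ are independent, with the following laws.

- Each of $z_1,z_2$ is zero with probability $1/4$. It spans each coordinate axis with probability $1/4$ and each diagonal with probability $1/8$.
- For each diagonal, both $z_3$ and $z_4$ span it with probability $1/4$. With the remaining probability $1/2$, they are linearly independent and $z_3$ lies on no axis or diagonal.

For each of the finitely many admissible $\Omega$, the numbers $\det P_{J,J}$ with $|J|=2$ are proportional to $s^J\det(Z_J)^2$. As $q\to\infty$, they concentrate on the lexicographically first linearly independent pair of rows. Thus $P$ tends to the coordinate projector of that pair, whose law is as follows.

| Pair | Probability before redrawing | After redrawing |
|---|---|---|
| $\{1,2\}$ | $\frac9{16}-\frac2{16}-\frac2{64}=\frac{52}{128}$ | $52/119$ |
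| $\{1,3\}$ | $2\cdot\frac14\cdot\frac12+2\cdot\frac18\cdot\frac38\cdot\frac34=\frac{41}{128}$ | $41/119$ |
| $\{2,3\}$ | $\frac14\big(\frac12+\frac14\cdot\frac34\big)=\frac{22}{128}$ | $22/119$ |
| $\{3,4\}$ | $\frac1{16}\cdot\frac12=\frac4{128}$ | $4/119$ |
| $\{1,4\}$, $\{2,4\}$ | $0$ | $0$ |

In the limit, index 4 is sampled only together with index 3. These two indices are therefore positively correlated for all large $q$.

Moreover, with $u=t-11$,
$$119\,E\{(t-\hat\sigma_1^2)(t-\hat\sigma_2^2)\}\ \longrightarrow\ 52(u-2)(u-1)+41(u-2)u+22(u-1)u+4u(u+10).$$
The limit equals $119u^2-220u+104$, whose discriminant is $-1104$. For all large $q$, the expected characteristic polynomial has no real root.

## 4. Discussion and conclusion

As far as expected minors can tell, the Gaussian rSVD samples $\ell$ exact singular triplets by the design (3). This design is strongly Rayleigh and lies within two units of conditional Poisson sampling. Its stability comes from the kernel $|a-b|$, which enters as the Jacobian for the eigenvalues of a $2\times2$ symmetric matrix and is conditionally negative definite.

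For complex Gaussian $\Omega$, the design turns out to be a classical one. In the proof of (a), a single complex column replaces $G$, and its squared length $a$ has the measure $a^{\ell-1}da/(\ell-1)!$. The normalizing factor becomes $\prod_j(1+s_ja)^{-1}$, and the permanent becomes $(\ell-1)!\sum_{i\in J}(1+s_ia)^{-1}$. Hence
$$E|\det(U_J^\top Q)|^2=\sum_{i\in J}\int_0^\infty\frac{s_i}{(1+s_ia)^2}\prod_{j\in J\setminus\{i\}}\frac{s_ja}{1+s_ja}\prod_{j\notin J}\frac1{1+s_ja}\,da .$$
This is the probability that $J$ indexes the $\ell$ smallest of $m$ independent variables with distribution functions $s_ia/(1+s_ia)$. It is exactly the Pareto sampling of Rosén (1997), which Brändén and Jonasson (2012) proved to be strongly Rayleigh. The real design (3) is its counterpart with a distinguished pair in place of a distinguished unit.

Our results concern the rank-$\ell$ approximation in Step 3 of Algorithm 1. We do not know whether negative dependence survives the truncation in Step 4, or which non-Gaussian test matrices retain it for every input.
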